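# The Minimax Value of Incomplete Cases in Nonparametric Regression with a Missing Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, Gutierrez and Carroll showed that, when a covariate is missing at random, estimating the selection probabilities lowers the variance of a weighted local linear estimator by a second-order term $v(x)/n$. We ask what the incomplete cases are worth to the best possible estimator. Consider shrinking neighborhoods in which the law of the response and the conditional law of the covariate vary separately. We show that the pointwise minimax risk with all cases is smaller, by exactly $v(x)/n+o(1/n)$, than the risk with complete cases and weights known up to a constant factor. This holds for every star-shaped class whose risk is $O(n^{-3/4})$, although neither risk need be known even to first order. The answer changes if the errors are independent of the covariate. For an increasing regression function, known selection probabilities and an unknown ordinary smooth error law, we obtain the minimax rate for any number of incomplete cases. Sufficiently many of them improve the rate exactly when the density of the signal is less than one derivative rougher than that of the error, and the rate can become parametric.

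*Key words and phrases.* Deconvolution, local polynomial regression, missing at random, second-order minimax risk, two-stage design.

## 1. Introduction

We study how much a response can tell us about a regression function when its covariate has not been recorded. Such incomplete cases are plentiful in two-stage studies [White (1982)], where the outcome is known for everyone and an expensive exposure is measured on a subsample.

The standard analysis weights each complete case by the inverse of its selection probability. With the true weights it ignores the incomplete cases. With estimated weights it uses them, and in parametric problems this lowers the asymptotic variance [Robins, Rotnitzky and Zhao (1994)]. Wang, Wang, Gutierrez and Carroll (1998), hereafter WWGC, found that the effect vanishes to first order for the local linear estimator of $\mu(x)=E(Y|X=x)$. They recovered it as a second-order reduction $v(x)/n$ in a variance that is of order $n^{-4/5}$ at the usual bandwidth.

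That result compares two particular estimators. Their biases generally differ, so it does not order their mean squared errors, and it leaves open whether another method could extract much more. We therefore ask by how much the incomplete cases lower the *minimax risk*.

Earlier work does not reach this precision. Efromovich (2011) obtained the minimax rate with predictors missing at random. Cannings and Fan (2022) used incomplete cases to improve particular kernel estimators, and Berrett (2024) gave local minimax bounds for functionals estimable at the parametric rate. In the second-order minimax theory of Levit (1980) and of Dalalyan, Golubev and Tsybakov (2006), the leading term is parametric and explicit. Here the leading term is nonparametric and its constant is generally unknown. We avoid computing it by simulating each experiment from another, in the manner of Le Cam (1986), with an error of $o(1/n)$ in the risk.

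One might conclude that incomplete cases can never matter to first order. We show that independent errors overturn this, even when their law is unknown. The closest work concerns unlinked monotone regression with a known error law [Carpentier and Schlüter (2016); Rigollet and Weed (2019); Balabdaoui, Doss and Durot (2021)]. The last of these papers also discusses estimating that law from linked pairs, and Balabdaoui and Chen (2026) combined linked and unlinked samples in a linear model. We know of no earlier minimax rate for the combined nonparametric problem with an unknown error law.

Section 2 sets out the models. The results are as follows.

1. In local star-shaped models with risk $O(n^{-3/4})$, the constant $v(x)$ of WWGC is the exact minimax value of the incomplete cases. Even infinitely many of them are worth only $O(1/n)$ (Section 3).
2. With independent ordinary smooth errors, an increasing $\mu$ and known selection probabilities, a sharp smoothness condition decides whether they can improve the rate (Section 4).
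3. The first result extends to estimating equations, and one formula then covers both the parametric and the nonparametric gain (Section 5).

The proofs are in the Appendix.

## 2. The models

### 2.1. Missing data models

Subjects are independent and identically distributed. We observe $(Y,\delta,\delta X)$, where $Y$ is a scalar response, $X\in\mathbb R^d$, and
$$\operatorname{pr}(\delta=1|X,Y)=\pi(Y).$$
The *complete-case data* are $(\delta,\delta Y,\delta X)$.

### 2.2. Local models

Suppose that there are $n$ subjects. Fix a point $x$, a reference selection function $\pi_0$ and a reference law $P_0$ for $(X,Y)$. Under $P_0$, the response has distribution function $F_0$ and $X$ has conditional density $q_0(\cdot|y)$. Put $f_0=\int q_0(x|y)\,dF_0(y)$ and $\mu_0=E_0(Y|X=x)$.

Let $r=n^{-1/3}$. Let $\mathscr B_n$ be the set of functions $b$ with
$$|b(y)|\le r,\qquad |b(y)-b(y')|\le r|F_0(y)-F_0(y')|,$$
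and let $\mathscr A_n=\{a\in\mathscr B_n:E_0a(Y)=0\}$. Let $\mathscr U_n$ be any nonempty set of measurable functions $u$ with
$$|u|\le r,\qquad \int u(z,y)q_0(z|y)\,dz=0\quad\text{for all }y.$$
We call $\mathscr U_n$ *star-shaped* if $tu\in\mathscr U_n$ whenever $u\in\mathscr U_n$ and $0\le t\le1$.

The parameter $(a,b,u)\in\mathscr A_n\times\mathscr B_n\times\mathscr U_n$ specifies
$$dP=\{1+a(Y)\}\{1+u(X,Y)\}\,dP_0,\qquad \pi=\pi_0(1+b).$$
Thus $a$ moves the law of $Y$ and $u$ moves the conditional law of $X$. Any smoothness assumption in the covariate is carried by $\mathscr U_n$. We write $\mu(a,u)$ for the resulting value of $\mu(x)$.

## 3. Second-order minimax risk

### 3.1. Five experiments

Let $R_n^{(k)}$ be the minimax mean squared error for $\mu(a,u)$ in experiment $k$ below. In each, $u$ ranges over $\mathscr U_n$. As usual in local minimax theory, estimators may depend on $P_0$ and $\pi_0$.

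| $k$ | Data | Law of $Y$ | Selection probabilities |
|---|---|---|---|
| 0 | all | known ($a=0$) | known ($b=0$) |
| 1 | complete cases | unknown | known up to a factor ($b$ constant) |
| 2 | complete cases | unknown | known |
| 3 | all | unknown | known |
| 4 | all | unknown | unknown ($b\in\mathscr B_n$) |

The known-weights estimator of WWGC is unchanged when the weights are rescaled, so it belongs to experiment 1. Their estimated-weights estimator belongs to experiment 4. Define
$$w(y)=q_0(x|y)/f_0,\qquad D=(Y-\mu_0)w(Y),\qquad V=E_0D^2,$$
$$v(x)=E_0\{(\pi_0^{-1}-1)D^2\},\qquad v_*(x)=\min_cE_0\{(\pi_0^{-1}-1)(D-c)^2\}.$$
At an interior point, $v(x)$ is the constant produced by the proof of Theorem 2 of WWGC.

### 3.2. Main theorem

The conditions ask that $Y$ be continuous or finitely valued with finite variance, that $q_0(x|y)$ be bounded in $y$ with $f_0>0$, and that $\pi_0$ stay away from 0 and 1.

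**Theorem 1.** *Suppose that Conditions (A1)–(A3) in the Appendix hold, that $\mathscr U_n$ is star-shaped and that $R_n^{(0)}=O(n^{-3/4})$. Then*
$$R_n^{(k)}=R_n^{(0)}+n^{-1}V_k+o(n^{-1}),\qquad k=1,\dots,4,$$
*where $V_1=V+v(x)$, $V_2=V+v_*(x)$ and $V_3=V_4=V$. In particular,*
$$R_n^{(1)}-R_n^{(4)}=n^{-1}v(x)+o(n^{-1}).$$

The reduction found by WWGC is therefore a property of the data, and it is the whole of the available reduction in minimax mean squared error. Three further consequences follow.

- Once the incomplete cases are kept, knowing the selection probabilities is worth $o(1/n)$.
- If $\pi$ is known exactly, the number of incomplete cases is worth $\{v(x)-v_*(x)\}/n$, and their responses are worth the remaining $v_*(x)/n$.
- No supply of further responses can bring the risk below $R_n^{(0)}$, since they are ancillary in experiment 0.

The main difficulty is a cross term. The errors from estimating $u$ and $a$ are typically of orders $n^{-2/5}$ and $n^{-1/2}$, and their product is much larger than $1/n$. We remove it by resampling the complete cases so that the two errors are independent.

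### 3.3. Examples

Let $X\in[0,1]$, let $x$ be an interior point and let $Y$ be bounded and nondegenerate. Suppose that $q_0(z|y)$ is bounded above and away from zero, with bounded second derivative in $z$. Let $\mathscr U_n$ contain all $u$ as in Section 2.2 with $|\partial_z^2u|\le L$. Weighted kernel estimates of the numerator and denominator of $\mu(x)$ give $R_n^{(0)}=O(n^{-4/5})$, so the theorem applies. Even for the Gaussian version of this problem, the general theory of Donoho and Liu (1991) locates the risk only within a factor of 1.25. Theorem 1 determines a difference of risks that is smaller by the order $n^{-1/5}$.

For a binary response with $P_0(Y=1)=p$,
$$v(x)=\mu_0^2(1-\mu_0)^2\left\{\frac{1-\pi_0(1)}{p\,\pi_0(1)}+\frac{1-\pi_0(0)}{(1-p)\,\pi_0(0)}\right\}.$$
As $\pi_0(1)\to1$, we have $v_*(x)\to0$, while $v(x)$ stays positive if $0<\mu_0<1$. Hence, when nearly all diseased subjects are selected, almost the entire gain comes from counting the incomplete cases.

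## 4. Independent errors

Now let $d=1$ and
$$Y=\mu(X)+\varepsilon,\qquad\varepsilon\text{ independent of }X,$$
with an unknown error law. There are $N$ subjects, and $\pi$ is known, with
$$L^{-1}n/N\le\pi\le Ln/N,\qquad n\le N.\tag{1}$$
The expected number of complete cases is thus of order $n$.

Let $\phi$ and $\phi_G$ be the characteristic functions of $\varepsilon$ and of the *signal* $\mu(X)$. Put $I=[-1,1]$ and, for an integer $s\ge2$,
$$\mathscr M=\Big\{\nu:\ |\nu(0)|\le L,\quad L^{-1}\le\nu'\le L\text{ on }I,\quad\int_I(\nu^{(s)})^2\le L\Big\}.$$
Let $\mathscr P$ be the class defined by Conditions (B1)–(B4) in the Appendix. In brief, $\mu$ is nondecreasing and belongs to $\mathscr M$ on $I$, the error satisfies $|\phi(t)|\asymp(1+|t|)^{-\beta}$, and the signal density has Sobolev smoothness $\gamma$ on the whole line.

### 4.1. The corrected estimator

The idea is to regress the *error* of a pilot fit on its fitted values. That error is unobserved, but the incomplete cases supply the right side of the normal equations.

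Let $K$ be a symmetric $C^\infty$ density that is positive exactly on $(-1,1)$. Put
$$U(z)=(1,z,\dots,z^{s-1})^t,\quad W=KU,\quad W_h(z)=h^{-1}W(z/h),\quad\Omega_h(z)=W_h(z)U^t(z/h),$$
and let $W^*(t)=\int e^{itz}W(z)\,dz$. Let $c_1$ be $L^{-2}$ times the smallest eigenvalue of $\int_0^1KUU^t$. For a symmetric matrix $\Gamma$, let $\operatorname{inv}\Gamma$ be its inverse after all eigenvalues below $c_1$ have been raised to $c_1$.

Split the subjects into two halves. Let $\mathbb P_j\psi$ be the average of $\delta\psi(X,Y)/\pi(Y)$ over half $j$. Write $1_I=1\{X\in I\}$, and let $\{\cdot\}_1$ denote the first component of a vector.

*Step 1.* On $I$, compute the weighted local polynomial estimator
$$\check\mu(x)=\big\{\operatorname{inv}[\mathbb P_1\Omega_h(X-x)1_I]\ \mathbb P_1W_h(X-x)Y1_I\big\}_1.\tag{2}$$
Let $\tilde\mu$ be its projection in $L^4(I)$ onto the closed convex set $\mathscr M$, extended as a constant on each side of $I$.

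*Step 2.* Put $\tilde\varepsilon=Y-\tilde\mu(X)$, $\hat p=\max(\mathbb P_21_I,2/L)$ and $\hat c=\mathbb P_2(\tilde\varepsilon1_I)/\hat p$. Define
$$\hat\phi(t)=e^{-it\hat c}\big[1+\mathbb P_2\{(e^{it\tilde\varepsilon}-1)1_I\}/\hat p\big],\qquad\hat\phi_1(t)=1+\mathbb P_2(e^{it\tilde\mu(X)}-1).$$
Let $\hat\phi_Y$ be the empirical characteristic function of all responses in the second half. With $\tau(t)=L^{-1}(1+|t|)^{-\beta}$, set $\hat Q=1/\hat\phi$ where $|\hat\phi|\ge\tau/2$, and $\hat Q=0$ elsewhere. Thresholding of this kind follows Neumann (1997).

*Step 3.* Put
$$\hat J(m)=\frac1{2\pi}\int e^{-itm}W^*(-ht)\,\frac{i\{\hat\phi_1(t)-\hat\phi_Y(t)\hat Q(t)\}}{t}\,dt,\qquad\hat\Gamma(m)=\mathbb P_2\Omega_h(\tilde\mu(X)-m)1_I.$$
The estimator, truncated to $[-2L,2L]$, is
$$\hat\mu(x)=m+\{\operatorname{inv}\hat\Gamma(m)\,\hat J(m)\}_1,\qquad m=\tilde\mu(x).\tag{3}$$

### 4.2. Rates of convergence

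Define
$$\psi_{n,N}=n^{-1}+n^{-s/(s+\beta-\gamma-1)}+N^{-2s/(2s+2\beta-1)}.$$

**Theorem 2.** *Let $s\ge2$ be an integer, $\beta\ge2$ and $1/2\le\gamma\le s-1$, and let $L$ be sufficiently large. Then, for all large $n$, uniformly over $N\ge n$ and known $\pi$ satisfying (1),*
$$\inf_{\bar\mu}\sup_{\mathscr P}E\int_{-1/2}^{1/2}(\bar\mu-\mu)^2\ \asymp\ \min\{n^{-2s/(2s+1)},\ \psi_{n,N}\}.$$
*The first rate is attained by (2) with $h=n^{-1/(2s+1)}$. When the second is smaller, it is attained by (3) with $h=\psi_{n,N}^{1/(2s)}$.*

The incomplete cases improve the rate if and only if
$$\gamma>\beta-3/2\quad\text{and}\quad N\gg n^{(2s+2\beta-1)/(2s+1)}.$$
The error density has Sobolev smoothness just below $\beta-1/2$, so the first condition says that the signal density is less than one derivative rougher. The risk is of order $1/n$ if and only if $\gamma\ge\beta-1$ and $N\gtrsim n^{1+(2\beta-1)/(2s)}$.

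For example, take $s=\beta=2$ and $\gamma=1$. This covers Laplace errors with the design density $f_X(x)\propto(4-x^2)_+$ and a smooth $\mu$ of positive slope. The rate improves once $N\gg n^{7/5}$. It is parametric once $N\ge n^{7/4}$, although $\mu$, $f_X$ and the error law are all unknown.

The condition on $\gamma$ is global. If it is dropped, the rate is $n^{-2s/(2s+1)}$ for every $N$, by the lower bound at $\gamma=1/2$ and the bound for (2). So the best rate on an interior interval depends on the design far from that interval, which is not so for complete cases alone. Global regularity plays a related role in deconvolution with an auxiliary error sample [Neumann (1997); Dattner, Reiß and Trabs (2016)].

## 5. Generalizations

The proof of Theorem 1 uses the target only through a uniform expansion
$$\vartheta(a,u)=\vartheta_0+E_0\{Da(Y)\}+\zeta(u)+O(r^2).\tag{4}$$
Here $D$ is a square integrable function of $Y$ with mean zero, and $\zeta$ is linear with $|\zeta(u)|\le Cr$. The theorem therefore holds for every target of this form whose risk in experiment 0 is $O(n^{-3/4})$, with the corresponding $D$.

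Let $\Psi$ be strictly monotone and twice differentiable in $\vartheta$. Suppose that it and its two derivatives have a square integrable envelope near $\vartheta_0$. Taylor's theorem gives (4) in the following two cases, provided the denominators are nonzero.

1. For the local equation $E\{\Psi(Y,\vartheta)|X=x\}=0$, we have $D=-\Psi(Y,\vartheta_0)w(Y)/E_0(\partial_\vartheta\Psi|X=x)$.
2. For the global equation $E\Psi(X,Y,\vartheta)=0$, we have $D=-E_0(\Psi|Y)/E_0(\partial_\vartheta\Psi)$.

In the second case $E_0\{(\pi_0^{-1}-1)D^2\}$ is the parametric gain of Robins, Rotnitzky and Zhao (1994). The parametric and nonparametric gains are thus the same minimax quantity, subtracted from leading terms of different size.

Theorem 1 does not cover a known variance function or exponential family, since these tie $a$ to $u$. Theorem 2 does not cover unknown selection probabilities or adaptation to $(s,\beta,\gamma)$.

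## APPENDIX: TECHNICAL PROOFS

Throughout, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line.

### A. Proof of Theorem 1

**Conditions.**

(A1) $F_0$ is continuous or has finite support, and $E_0Y^2<\infty$.

(A2) The function $q_0(x|\cdot)$ is bounded, and $f_0>0$.

(A3) The function $\pi_0$ is bounded away from 0 and 1.

Since $E_0D=0$ and $E_0w=1$,
$$\mu(a,u)-\mu_0=\frac{E_0[D(1+a)\{1+u(x,Y)\}]}{E_0[w(1+a)\{1+u(x,Y)\}]}=\theta(a)+\zeta(u)+O(r^2),$$
where $\theta(a)=E_0(Da)$ and $\zeta(u)=E_0\{Du(x,Y)\}$. This is (4). We use the following fact repeatedly.

(F) If a mean squared error is $O(n^{-3/4})$ and its square root changes by $O(r^2)$, then it changes by $O(n^{-3/8}r^2+r^4)=o(n^{-1})$.

By (F) and Minkowski's inequality, it suffices to prove the theorem for the linear target $\theta(a)+\zeta(u)$.

Put $M=\lceil n^{4/9}\rceil$ and $\rho=n^{-5/18}\log n$. If $F_0$ is continuous, divide the line into $M$ intervals $C_j$ of equal probability. Otherwise let the cells $C_j$ be the support points. In both cases $p_j=\int_{C_j}\pi_0\,dF_0\ge c/M$, and $a$ and $b$ oscillate by at most $r/M$ on each cell.

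The *label* of a subject consists of $\delta$ and the cell containing $Y$. Let $\mathscr Y$ denote the data of the experiment under study with the covariates deleted. We state three lemmas and prove them after the theorem.

**Lemma 1.** *There is a randomized rule, using only the complete cases, that produces a sample $Z$ of $n$ subjects with the following property. For each $(a,b,u)$ there is a sample $Z^*$, independent of all the labels, such that $\operatorname{pr}(Z\ne Z^*)\le e^{-c\log^2n}$ and, for every measurable $0\le\ell\le1$,*
$$E\ell(Z^*)\le e^{\rho}E_{0,0,(1-\rho)u}\,\ell+e^{-c\log^2n}.$$

**Lemma 2.** *Let $\lambda=1-3r$. For each given $(a,b)$, a randomized rule that does not depend on $u$ turns a sample with parameter $(0,0,u)$ into a sample of the same size with parameter $(a,b,\lambda u)$.*

**Lemma 3.** *The following hold in experiment $k$, for $k=1,\dots,4$.*

*(i) Some observable function $\hat\theta$ of the labels satisfies $E\hat\theta=\theta(a)+O(r^2)$ and $\operatorname{var}\hat\theta\le\{V_k+o(1)\}/n$, uniformly in the parameter.*

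*(ii) Some priors on the permitted $(a,b)$ satisfy $E\operatorname{var}\{\theta(a)|\mathscr Y\}\ge\{V_k-o(1)\}/n$.*

**Proof of the upper bound.** Let $T$ estimate $\zeta(u)$ in experiment 0 with maximum risk at most $R_n^{(0)}+n^{-2}$. We may assume $|T|\le Cr$, so that its loss is at most 1. Consider
$$S=T(Z)/(1-\rho)+\hat\theta.$$
Replacing $Z$ by $Z^*$ changes its root mean squared error by $o(r^2)$. After this replacement its error is
$$\frac{T(Z^*)-\zeta\{(1-\rho)u\}}{1-\rho}+(\hat\theta-E\hat\theta)+O(r^2).$$
The first two terms are independent, and the second has mean zero. Also $(1-\rho)u\in\mathscr U_n$. By Lemmas 1 and 3(i), the second moment of their sum is at most
$$(1-\rho)^{-2}e^\rho R_n^{(0)}+\{V_k+o(1)\}/n.$$
Since $\rho R_n^{(0)}=O(n^{-37/36}\log n)$, fact (F) completes the upper bound. □

**Proof of the lower bound.** Let $S$ have maximum risk $R$ in experiment $k$. Give $(a,b)$ the prior of Lemma 3(ii), and put $\bar\theta=E\{\theta(a)|\mathscr Y\}$.

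The joint law of $(a,b,\mathscr Y)$ is free of $u$. Given $\mathscr Y$, the observed covariates are independent of $(a,b)$. Hence, for each fixed $u\in\mathscr U_n$ and data generated with $\lambda u$,
$$R\ge E\{S-\theta(a)-\lambda\zeta(u)\}^2=E\{S-\bar\theta-\lambda\zeta(u)\}^2+E\operatorname{var}\{\theta(a)|\mathscr Y\}.$$

Now work in experiment 0. Draw $(a,b)$ from the prior, apply Lemma 2 and report $(S-\bar\theta)/\lambda$. Averaging over the randomization cannot increase the risk, so
$$\lambda^2R_n^{(0)}\le R-\{V_k-o(1)\}/n.$$
The result follows because $rR_n^{(0)}=O(n^{-13/12})$. □

**Proof of Lemma 1.** Put $\bar\pi=\sum_jp_j$. Generate each of $n$ subjects independently as follows.

- With probability $1-\bar\pi$, draw an incomplete case from the reference model.
- With probability $\rho\bar\pi$, draw a complete case from the reference model.
- With probability $(1-\rho)p_j$, request the next unused observed complete case whose response lies in $C_j$.

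Requests that cannot be met are filled arbitrarily. This defines $Z$.

Let $g=(1+a)(1+b)$ and $g_j=p_j^{-1}\int_{C_j}g\pi_0\,dF_0$. Given the labels, the observed complete cases in $C_j$ are independent, with density $\pi_0g(1+u)1_{C_j}/(p_jg_j)$ relative to $P_0$. We may therefore regard them as the initial segment of an infinite independent sequence that is independent of the labels. Define $Z^*$ by meeting all requests from these sequences. Then $Z^*$ is independent of the labels.

The supply in cell $j$ is binomial with mean at least $(1-2r)np_j$. The demand is binomial with mean $(1-\rho)np_j$. Since $r=o(\rho)$, Chernoff's inequality gives
$$\operatorname{pr}(Z\ne Z^*)\le CM\exp(-c\rho^2n/M)\le e^{-c\log^2n}.$$

The subjects in $Z^*$ are independent and identically distributed. Their incomplete part has the reference law. On $C_j$ their complete part has density
$$\pi_0\{\rho+(1-\rho)(1+u)g/g_j\}$$
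relative to $P_0$. Its ratio to $\pi_0\{1+(1-\rho)u\}$ is $1+O(r/M)$.

The log likelihood ratio of $Z^*$ to a sample with parameter $(0,0,(1-\rho)u)$ is thus a sum of $n$ independent terms. Each is bounded by $Cr/M$ and has mean at most $C(r/M)^2$. Since $n(r/M)^2\le n^{-5/9}$, Hoeffding's inequality shows that the sum exceeds $\rho$ with probability at most $e^{-c\log^2n}$. Splitting the expectation on this event proves the lemma. □

**Proof of Lemma 2.** With $g$ as above, $\lambda g\le1$. Keep a complete case with probability $\lambda g(Y)$. The cases kept have density $\lambda g\pi_0(1+u)$ relative to $P_0$. Their total mass, $\lambda E_0(g\pi_0)$, is free of $u$.

Replace every other subject by a draw from the normalized sum of two measures. The first gives complete cases, with density $(1-\lambda)g\pi_0$ relative to $P_0$. The second gives incomplete cases, with density $(1+a)\{1-\pi_0(1+b)\}$ relative to $F_0$. Their total mass is $1-\lambda E_0(g\pi_0)$, which is the probability of replacement.

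The complete cases now have density $g\pi_0(1+\lambda u)$, and the incomplete cases have the required law. □

**Proof of Lemma 3.** Let $c_*$ be the minimizer in the definition of $v_*(x)$, so that $E_0\{(\pi_0^{-1}-1)(D-c_*)\}=0$. Define $\xi$, $a^*$ and $b^*$ as follows.

| $k$ | $\xi$ | $a^*$ | $b^*$ |
|---|---|---|---|
| 1 | $\delta D/\pi_0$ | $D/\pi_0-b^*$ | $E_0(D/\pi_0)$ |
| 2 | $\delta(D-c_*)/\pi_0+c_*$ | $(D-c_*)/\pi_0+c_*$ | 0 |
| 3, 4 | $D$ | $D$ | 0 |

Direct calculation gives $E_0a^*=0$ and $E_0\xi^2=E_0(Da^*)=V_k$. It also gives $E\xi=(1+b)\theta(a)$ for $k=1$, and $E\xi=\theta(a)$ otherwise.

(i) For $k=1,2$, let $\bar\xi$ be the reference conditional mean of $\xi$ given the label. It is constant on $\{\delta=0\}$, and so is observable. For $k=3,4$, condition on the cell only. Let $\hat\theta$ be the sample average of $\bar\xi$.

Because $a$ and $g$ oscillate by $O(r/M)$ on cells, $E\bar\xi-E\xi=O(r/M)=O(r^2)$. The likelihood ratio of $(\delta,Y)$ to the reference is at most $1+Cr$. Hence $E\bar\xi^2\le(1+Cr)V_k$.

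(ii) We may assume $V_k>0$. Let $\dot a$ be a Lipschitz function of $F_0(Y)$ with mean zero. Such functions are dense among the centered elements of $L^2(F_0)$. The path $(a,b)=t(\dot a,b^*)$, for $|t|\le n^{-2/5}$, is permitted for large $n$. The score at $t=0$ of one subject's contribution to $\mathscr Y$ is $\dot a$ for $k=3,4$. For $k=1,2$ it is
$$\delta(\dot a+b^*)-(1-\delta)\,E_0\{\pi_0(\dot a+b^*)\}/(1-\bar\pi).$$
In each case the score is $L^2$-continuous in $\dot a$, and the formula gives $\xi$ at $\dot a=a^*$. Let $\mathcal I(\dot a)$ be its variance. The information along the path converges uniformly to $\mathcal I(\dot a)$.

Give $t$ a squared cosine prior, whose information is $O(n^{4/5})$. The van Trees inequality bounds the Bayes risk for $t$ below by the reciprocal of the sum of the prior information and the average sample information [Gill and Levit (1995)]. Therefore
$$\liminf_n\ nE\operatorname{var}\{\theta(a)|\mathscr Y\}\ge\{E_0(D\dot a)\}^2/\mathcal I(\dot a).$$
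The right side tends to $V_k$ as $\dot a\to a^*$. A diagonal choice finishes the proof. □

### B. Proof of Theorem 2

**Conditions.**

(B1) $X$ has a density, and $L^{-1}\le f_X\le L$ on $I$.

(B2) The function $\mu$ is nondecreasing on $\mathbb R$, its restriction to $I$ is in $\mathscr M$, and $E\mu(X)^2\le L$.

(B3) $E\varepsilon=0$, $E\varepsilon^4\le L$ and $L^{-1}\le(1+|t|)^\beta|\phi(t)|\le L$.

(B4) $\int(1+|t|)^{2\gamma}|\phi_G(t)|^2\,dt\le L$.

Write $e=\mu-\tilde\mu$ on $I$, and let $E_2$ denote expectation given the first half of the sample. Define
$$J(m)=E_2\int_{\tilde\mu(X)}^{\mu(X)}W_h(z-m)\,dz.$$

**Lemma 4.** *If $1/n\le h\le1$, then*
$$E\|\check\mu-\mu\|_2^2\le C\{h^{2s}+(nh)^{-1}\},\qquad E\|e\|_4^4\le C\{h^{4s-1}+(nh)^{-2}\}.$$

**Lemma 5.** *If $h\le1$, then*
$$E_2\int|\hat J-J|^2\le C\big\{n^{-1}h^{-2(\beta-1-\gamma)_+}+N^{-1}h^{1-2\beta}+h^{-2}\|e\|_4^4\big\}.$$

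We use three elementary bounds. First, $\mathbb P_j\psi$ is unbiased for $E\psi$. By (1), its variance is at most $CE|\psi|^2/n$, and its fourth central moment is at most $C\{(E|\psi|^2/n)^2+E|\psi|^4/n^3\}$.

Second, raising eigenvalues is a Frobenius projection onto a convex set. So, when the eigenvalues of $\Gamma$ are at least $c_1$,
$$|\operatorname{inv}\hat\Gamma\,\hat J-\Gamma^{-1}J|\le C(|\hat J-J|+\|\hat\Gamma-\Gamma\|\,|J|).\tag{5}$$

Third, suppose that a design density on an interval is bounded above and away from zero. By Taylor's formula, the population local polynomial fit to a function $\kappa$ has error at $m$ at most
$$Ch^{s-1}\int_{|z-m|\le h}|\kappa^{(s)}(z)|\,dz.\tag{6}$$
By Young's inequality, (6) has $L^2$ norm at most $Ch^s\|\kappa^{(s)}\|_2$ and $L^4$ norm at most $Ch^{s-1/4}\|\kappa^{(s)}\|_2$.

**Proof of the upper bound.** Lemma 4 gives the first rate. Suppose that $\psi_{n,N}$ is smaller, and let $h^{2s}=\psi_{n,N}$. Then $h\to0$ and $h^{2s}\ge1/n$. Hence $E\|e\|_4^4\le Ch^{4s-2}$. As $s\ge2$, it follows that $h^{-2}E\|e\|_4^4\le Ch^{2s}$. The other two terms in Lemma 5 are also $O(h^{2s})$.

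The function $e$ is $2L$-Lipschitz. So the event $\|e\|_\infty>1/(4L)$ forces $\|e\|_4\ge c$, and it has probability $O(h^{2s})$. Since $\hat\mu$ is truncated, we may work on the complement of this event.

Let $m\in\tilde\mu([-1/2,1/2])$ and $h<1/(4L)$. The window $[m-h,m+h]$ lies above both $\mu(-1)$ and $\tilde\mu(-1)$, and below both $\mu(1)$ and $\tilde\mu(1)$. By monotonicity, subjects with $X\notin I$ contribute nothing to $J(m)$. With $\mu_\sigma=\tilde\mu+\sigma e$, Taylor's formula gives
$$J(m)=J^*(m)+\int_0^1(1-\sigma)E_2\big[W_h'\{\mu_\sigma(X)-m\}e^2(X)1_I\big]\,d\sigma,$$
where $J^*(m)=E_2[W_h\{\tilde\mu(X)-m\}e(X)1_I]$.

We have $\mu_\sigma'\ge1/L$. The expectation in the remainder is therefore a convolution of a function of $L^1$ norm at most $C/h$ with one of $L^2$ norm at most $C\|e\|_4^2$. So the remainder has squared $L^2$ norm at most $Ch^{-2}\|e\|_4^4$. In the same way, $\|J^*\|_2\le C\|e\|_2$.

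Let $\Gamma=E_2\hat\Gamma$. On $\tilde\mu(I)$, the fitted value $\tilde\mu(X)$ with $X\in I$ has a density between $L^{-2}$ and $L^2$. Hence the eigenvalues of $\Gamma(m)$ are at least $c_1$, and $E_2\|\hat\Gamma-\Gamma\|^2\le C/(nh)$.

Now $\{\Gamma^{-1}J^*\}_1$ is the population local polynomial fit to $\kappa=e\circ\tilde\mu^{-1}$. Members of $\mathscr M$ have uniformly bounded derivatives up to order $s-1$. By the chain rule, $\kappa^{(s)}$ is affine in the $s$th derivatives of $\mu$ and $\tilde\mu$, with bounded coefficients. Thus $\|\kappa^{(s)}\|_2\le C$.

Finally, $\mu(x)=m+\kappa(m)$ at $m=\tilde\mu(x)$. Changing variables and applying (5) and (6), we get
$$E\int_{-1/2}^{1/2}(\hat\mu-\mu)^2\le C\Big\{h^{2s}+E\!\int|\hat J-J|^2+h^{-2}E\|e\|_4^4+\frac{E\|e\|_2^2}{nh}\Big\}\le Ch^{2s}.\qquad□$$

**Proof of the lower bound.** Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. By (1), the squared Hellinger distance between two laws of the whole sample is at most
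$$LnH^2(P_{XY},P'_{XY})+NH^2(P_Y,P'_Y).\tag{7}$$

We use Assouad's lemma in the following form [Tsybakov (2009), Theorem 2.12]. Let targets be indexed by $\omega\in\{0,1\}^T$, with squared distances at least $\alpha$ times the Hamming distance. If neighboring sample laws have $H^2\le1$, then the minimax risk is at least $c\alpha T$.

Let $p(z)\propto(1+z^2)^{-3}$, with characteristic function $\phi_p(t)=(1+|t|+t^2/3)e^{-|t|}$. Let $k_0$ be the density with characteristic function
$$\phi_0=\tfrac12\phi_p+\tfrac12(1+t^2)^{-\beta/2}.$$
Then $k_0\ge p/2$. Also $|k_0'|\le3k_0$ almost everywhere, because the second component is a Laplace density convolved with a probability law.

*The term $n^{-1}$.* Let $X$ have density $p(\cdot-t)$, let $\mu(x)=x-t$ and let $\varepsilon$ have density $k_0$. The law of $Y$ is free of $t$, and $(X,Y)$ has finite Fisher information for $t$. By (7), a comparison of $t=0$ with $t=cn^{-1/2}$ gives the bound $c/n$.

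*Construction for the other terms.* Let $\chi$ and $\bar\chi$ be nonzero even $C^\infty$ functions with values in $[0,1]$. Let $\chi$ be supported in $[-1/2,1/2]$. Let $\bar\chi$ equal 1 there and be supported in $[-1,1]$. For integers $T<j\le2T$, put $t_j=4\pi j$ and
$$\chi_j(t)=\chi(|t|-t_j)|t|/t_j,\qquad\bar\chi_j(t)=\bar\chi(|t|-t_j).$$

Suppose that a function is supported where $\big||t|-t_j\big|\le1$, and that its derivatives of orders 0 to 6 are bounded by $B'$. Integration by parts shows that its inverse Fourier transform $\varphi$ satisfies
$$|\varphi^{(l)}|\le C_lB'T^lp,\qquad l\ge0.\tag{8}$$
Moreover, $\int\varphi=\int z\varphi=0$.

Fix a small $\eta>0$, and let $T$ be large. Put
$$B=\eta T^{-\gamma-1/2},\qquad A=\eta^2T^{-s+1/2},$$
so that $A/B=\eta T^{\gamma+1-s}\le\eta$. Let $g_\omega$ have Fourier transform
$$\Phi_\omega=\phi_p+B\sum_j\bar\chi_j+A\sum_j\omega_j\chi_j.$$
Since $\gamma\ge1/2$, the bound (8) gives $p/2\le g_\omega\le2p$ and $|g_\omega^{(l)}|\le C_lT^l$. So $g_\omega$ is a density, with distribution function $G_\omega$ say. It satisfies (B4) because $B^2T^{2\gamma+1}\le1$.

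Let $X$ have density $g_0$, and put $\mu_\omega=G_\omega^{-1}\circ G_0$. The signal then has density $g_\omega$. If $\check\chi$ is the inverse transform of $\chi$, then
$$\Delta_\omega(z):=G_\omega(z)-G_0(z)=2A\check\chi(z)\sum_j\omega_j\sin(t_jz)/t_j.\tag{9}$$
Hence $|\Delta_\omega|\le CA$ and, by Plancherel's theorem, $\|\Delta_\omega^{(l)}\|_2\le C_lAT^{l-1/2}$.

*The regression functions are in $\mathscr M$.* On $I$ we have $\mu_\omega(x)-x=O(A)$, and $\mu_\omega'=g_0/(g_\omega\circ\mu_\omega)$ is bounded above and away from zero. Repeated differentiation of this identity gives $\mu_\omega^{(l)}=O(T^{l-1})$ for $l\ge1$. The equation $G_\omega(\mu_\omega)=G_0$ yields
$$\mu_\omega(x)-x=-\Delta_\omega(x)\Big/\int_0^1g_\omega[x+\sigma\{\mu_\omega(x)-x\}]\,d\sigma.$$
The reciprocal of the denominator has $l$th derivative $O(T^l)$ on $I$. Leibniz's rule now gives $\|\mu_\omega^{(s)}\|_{L^2(I)}\le CAT^{s-1/2}\le C$. Thus (B1) and (B2) hold for large $L$.

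*Separation.* Since $G_\omega(\mu_\omega)=G_{\omega'}(\mu_{\omega'})$, we have
$$|(\Delta_\omega-\Delta_{\omega'})(\mu_\omega)|\le C|\mu_\omega-\mu_{\omega'}|.$$
On $[-1/4,1/4]$, the function $\check\chi$ is positive and the sines in (9) are orthogonal. A change of variables gives
$$\int_{-1/2}^{1/2}(\mu_\omega-\mu_{\omega'})^2\ge cA^2T^{-2}\sum_j|\omega_j-\omega_j'|.$$
Assouad's lemma will therefore give the bound $c\eta^4T^{-2s}$ whenever (7) is at most 1 for neighbors.

Let $\omega$ and $\omega'$ be neighbors. Interpolate linearly between $G_\omega$ and $G_{\omega'}$, and differentiate the quantile function along the segment. All densities on the segment are at least $p/2$, so
$$\int(\mu_\omega-\mu_{\omega'})^2g_0\le2\int(\Delta_\omega-\Delta_{\omega'})^2/p\le C\eta^4T^{-2s-1}.\tag{10}$$

*The term in $N$.* Use the error density $k_0$ for every $\omega$. It has finite Fisher information, so (10) bounds $H^2(P_{XY},P'_{XY})$ up to a constant. The response densities are at least $cp$. By (8), those of neighbors differ by at most $CAT^{-\beta}p$. Hence (7) is at most
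$$C\eta^4\{nT^{-2s-1}+NT^{-(2s+2\beta-1)}\}.$$
Take $T=\lceil\max\{n^{1/(2s+1)},N^{1/(2s+2\beta-1)}\}\rceil$ and $\eta$ small. This gives the lower bound $c\min\{n^{-2s/(2s+1)},N^{-2s/(2s+2\beta-1)}\}$.

*The term in $\gamma$.* We now change the error law so as to cancel the change in the signal. Cancellations of this kind also underlie the lower bounds of Neumann (1997) and of Dattner, Reiß and Trabs (2016). Let $k_\omega$ have Fourier transform
$$\phi_\omega=\phi_0\frac{\Phi_0}{\Phi_\omega}=\phi_0-\sum_j\omega_j\,\frac{\phi_0A\chi_j}{\phi_p+B+A\chi_j}.$$
The law of $Y$ is then exactly the same for all $\omega$.

On the supports of the $\chi_j$, the function $\phi_p$ and its derivatives are exponentially small in $T$. So (8) applies to each summand with $B'=CT^{-\beta}A/B$. Since $\beta\ge2$,
$$|k_\omega-k_0|+|k_\omega'-k_0'|\le C\eta p.$$
Thus $k_\omega$ is a density with mean zero, bounded fourth moment and bounded Fisher information. Also $1/2\le\phi_\omega/\phi_0\le1$, so (B3) holds.

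For neighbors, $H^2(k_\omega,k_{\omega'})\le C(T^{-\beta}A/B)^2$. Together with (10), this bounds (7) by
$$C\eta^2n\{T^{-2s-1}+T^{-2(s+\beta-\gamma-1)}\}.$$
Take $T=\lceil\max\{n^{1/(2s+1)},n^{1/(2s+2\beta-2\gamma-2)}\}\rceil$. This gives $c\min\{n^{-2s/(2s+1)},n^{-s/(s+\beta-\gamma-1)}\}$ for every $N$.

The largest of the three lower bounds has the order stated in the theorem. □

**Proof of Lemma 4.** The population matrix in (2) has eigenvalues at least $c_1$, and the population vector is bounded. The sample matrix and vector have variances $O\{(nh)^{-1}\}$ and fourth central moments $O\{(nh)^{-2}\}$. Apply (5) to the stochastic error and (6) to the bias. Since $\mu\in\mathscr M$, the projection at most doubles the $L^4$ error. □

**Proof of Lemma 5.** Let $\tilde G$ and $G$ be the distribution functions of $\tilde\mu(X)$ and $\mu(X)$, and put $\phi_1=E_2\hat\phi_1$. Then
$$J(m)=\int W_h(z-m)(\tilde G-G)(z)\,dz,$$
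and $\tilde G-G$ has Fourier transform $i(\phi_1-\phi_G)/t$. Write $\phi_Y=\phi_G\phi$. By Plancherel's theorem, $2\pi\int|\hat J-J|^2$ equals
$$\int|W^*(-ht)|^2\,t^{-2}\,\big|(\hat\phi_1-\phi_1)-(\hat\phi_Y-\phi_Y)\hat Q-\phi_G(\phi\hat Q-1)\big|^2\,dt.$$

We have $E_2|\hat\phi_1-\phi_1|^2\le C\min(1,t^2)/n$ and $E_2|\hat\phi_Y-\phi_Y|^2\le C\min(1,t^2)/N$. Also $|\hat Q|\le2/\tau$. The first two terms therefore contribute at most $C/n$ and $CN^{-1}h^{1-2\beta}$.

For the third term, let $\bar e=E_2\{e(X)|X\in I\}$ and $\phi_e(t)=E_2\{e^{ite(X)}|X\in I\}$. Because $\varepsilon$ is independent of $X$, the bracket in the definition of $\hat\phi$ estimates $\phi\phi_e$. Its error $\Xi$ satisfies $E_2|\Xi(t)|^2\le C\min(1,t^2)/n$. Likewise $E_2(\hat c-\bar e)^2\le C/n$. Taylor's formula gives $|\phi_e(t)e^{-it\bar e}-1|\le Ct^2\|e\|_4^2$. Hence
$$|\hat\phi-\phi|\le|\Xi|+|\phi|\{|t|\,|\hat c-\bar e|+Ct^2\|e\|_4^2\}.$$

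Whether or not $|\hat\phi|$ reaches the threshold, $|\phi\hat Q-1|\le2|\hat\phi-\phi|/\tau$. Since $|\phi|\le L^2\tau$,
$$t^{-2}E_2|\phi\hat Q-1|^2\le C\{n^{-1}(1+|t|)^{2\beta-2}+t^2\|e\|_4^4\}.$$
Multiply by $|W^*(-ht)\phi_G(t)|^2$ and integrate. By (B4) and the rapid decay of $W^*$, the result is at most $C\{n^{-1}h^{-2(\beta-1-\gamma)_+}+h^{-2}\|e\|_4^4\}$. □
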